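# Limit laws for polynomial volume estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $S\subset\mathbb R^d$, $d\ge2$, be a compact set whose parallel volume is a polynomial near the origin. Cuevas and Pateiro-López (2018) estimated the coefficients, which include the volume and the boundary measure of $S$, by minimum distance from an inside sample. They proved strong consistency and left the asymptotic distribution open.

We determine it for continuous positive densities on standard sets with a piecewise $C^{1,1}$ boundary. The set must contain, up to second order, a $k$-dimensional disc through each of its points, and be conical along its $k$-dimensional edges. Neither convexity nor positive reach is needed. For $k\ge1$ the error has a deterministic leading term of order $n^{-2/(2d-k)}$, and the least squares estimator has Gaussian fluctuations of order $n^{-(k+4)/(4d-2k)}$. For $k=0$ the error has order $n^{-1/d}$ and its limit is a Poisson functional. These orders are exact under an explicit nondegeneracy condition. For $C^\infty$ sets and densities, and radii below the reach, a bias correction gives asymptotically exact confidence intervals for all the coefficients.

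**Keywords:** Set estimation; polynomial volume; central limit theorem; boundary measure

## 1 Introduction

### The general background

When the volume of the $r$-neighbourhood of a set is a polynomial in $r$, its first two coefficients are the volume and the outer Minkowski content of the set. This happens for sets of positive reach (Federer, 1959) and for many others. Cuevas and Pateiro-López (2018), hereafter CP, based an estimation method on this fact. They named its rates and asymptotic distribution as the main open question.

### Some notation

We write $\mu$ for Lebesgue measure, $B(x,r)$ for the closed ball, $B(A,r)$ for the closed $r$-neighbourhood of $A$, and $\rho(x)$ for the distance from $x$ to $S$. The reach of $S$ is the supremum of those $r$ for which all points with $\rho(x)<r$ have a single nearest point in $S$. Convergence in law is denoted by $\Rightarrow$. The positive constants $c,C$ may change from line to line and do not depend on $n$.

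### Statement of the problem

Throughout, $d\ge2$ and $S\subset\mathbb R^d$ is compact, with

$$V(r):=\mu(B(S,r))=\theta_0+\theta_1r+\dots+\theta_dr^d,\qquad 0\le r<R.\tag{1}$$

Let $\mathcal X_n=\{X_1,\dots,X_n\}$ be an iid sample from a law $P$ with support $S$, and put $V_n(r)=\mu(B(\mathcal X_n,r))$. Fix $0<a<b<R$ and $1<q\le\infty$. For $g\in C[a,b]$, let $\Pi g\in\mathbb R^{d+1}$ be the coefficient vector of its best $L_q[a,b]$ approximation by polynomials of degree at most $d$. This approximation is unique, so $\Pi$ is continuous and homogeneous. The estimator of CP is $\hat\theta_n=\Pi V_n$, and

$$\hat\theta_n-\theta=-\Pi(V-V_n).\tag{2}$$

Theorem 1 of CP states that $V_n\to V$ uniformly on $[a,b]$ and $\hat\theta_n\to\theta$, almost surely. Our aim is to find the limit laws behind these statements.

### A brief overview of earlier work

For standard laws on full-dimensional sets, Cholaquidis, Cuevas and Moreno (2024) obtained the upper bound $O((\log n/n)^{1/d})$ for the least squares estimator. Cholaquidis (2026) studies which sets satisfy (1), and records an error bound proportional to the Hausdorff distance between $\mathcal X_n$ and $S$. We know of no limit law for $\hat\theta_n$.

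Under rolling ball conditions, other estimators attain the rate $n^{-(d+3)/(2d+2)}$ for the volume with uniform data (Arias-Castro et al., 2019), and $(\log n/n)^{2/(d+1)}$ for the area of a $C^3$ boundary (Aaron et al., 2022).

Limit laws are well developed for convex hulls. Bräker and Hsing (1998) treat the area and perimeter in the plane, where corners already produce non-normal limits. The parabolic rescaling used below comes from this literature (Schreiber and Yukich, 2008), and the use of cumulants follows Baryshnikov and Yukich (2005). Schreiber (2002) proved a central limit theorem for the measure missed by a union of iid random sets. For one fixed radius, $V(r)-V_n(r)$ is a functional of that type. The estimators require more: the joint behaviour over all radii, and variance lower bounds for combinations with changing signs.

### The results

Theorem 1 gives the limit laws under the assumptions (A1)–(A3) below, which allow edges, vertices and reentrant corners. Theorem 2 shows that, for a convex polytope, all least squares coefficients but one are asymptotically normal. Theorem 3 gives confidence intervals for smooth sets with an unknown smooth density.

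## 2 The assumptions: their geometric meaning

Fix an integer $k\in\{0,\dots,d-1\}$. Besides (1), we assume the following.

**(A1)** $P$ has a density $f$ whose restriction to $S$ is continuous and positive. Moreover $P$ is standard: $P(B(y,t))\ge ct^d$ for $y\in S$ and $0<t\le b$.

**(A2)** There is $A>0$ such that every $y\in S$ has a $k$-dimensional linear subspace $F_y$ with $\rho(y+v)\le A|v|^2$ for all $v\in F_y$.

**(A3)** $\partial S$ is the disjoint union of embedded $C^{1,1}$ submanifolds $M_0,\dots,M_{d-1}$, with $\dim M_j=j$. They may be empty and need not be closed. Each $p\in M:=M_k$ has a neighbourhood $U$, a $C^1$ submersion $\Phi:U\to\mathbb R^{d-k}$ and a closed cone $\mathcal C$ with null boundary such that $M\cap U=\Phi^{-1}(0)$ and $S\cap U=\Phi^{-1}(\mathcal C)$.

Condition (A2) is void for $k=0$, and for $k=d-1$ it follows from an inner rolling ball. Condition (A3) says that along $M$ the set looks like $\mathbb R^k\times\mathcal C$. Thus $k=d-1$ for a smooth body, $k=1$ for a solid cylinder in $\mathbb R^3$, and $k=0$ for a polytope. We put

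$$\beta=d-\frac k2,\qquad \varepsilon=n^{-1/\beta}=n^{-2/(2d-k)},\qquad \sigma_n=\varepsilon^{1+k/4}=n^{-(k+4)/(4d-2k)}.$$

### Normal coordinates

For $p\in M_j$ let $T_p$ be the tangent space. Let $N_j$ be the set of pairs $(p,u)$ with $p\in M_j$ and $u$ a unit vector in $T_p^\perp$. It carries the measure $dp\,du$, formed from the Hausdorff measures of dimensions $j$ and $d-j-1$. Define $\delta(p,u)=\sup\{t\ge0:\rho(p+tu)=t\}$. For $0<t\le\delta(p,u)$,

$$\langle u,y-p\rangle\le |y-p|^2/(2t),\qquad y\in S.\tag{3}$$

By Rademacher's theorem, at almost every $p$ the manifold $M_j$ is locally a graph $v\mapsto p+v+\mathrm{II}_p(v)+o(|v|^2)$, with $\mathrm{II}_p:T_p\to T_p^\perp$ quadratic. We consider only such $p$. Define the symmetric operator $H=H_{p,u}$ on $T_p$ by $\langle Hv,v\rangle=-2\langle \mathrm{II}_p(v),u\rangle$, and set

$$Q_t=t^{-1}I+H,\qquad J_t=t^{d-1}\det Q_t.$$

By (3), $Q_t$ is positive definite for $t<\delta$ and positive semidefinite for $t=\delta$. The map $(p,u,t)\mapsto p+tu$ has Jacobian $J_t$, is injective on $\{0<t<\delta\}$, and maps $\{0<t\le\delta\}$ onto $S^c$. The area formula gives

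$$\int_{S^c}g\,dx=\sum_j\int_{N_j}\int_0^\delta g(p+tu)J_t\,dt\,dp\,du,\tag{4}$$

a case of the Steiner formula of Hug, Last and Weil (2004).

The function $t^{1-d}J_t\mathbb 1\{t<\delta\}$ is nonincreasing in $t$. Hence $\sum_j\int J_t\mathbb 1\{t<\delta\}$ is finite and right continuous, and it equals $V'(t)$ for almost every $t$; compare Cholaquidis (2026, Proposition 2.1). Its jump at $r$ has size $\sum_j\int J_r\mathbb 1\{\delta=r\}$. Since $V'$ is continuous by (1), for every $r\in(0,R)$,

$$J_r=0\quad\text{almost everywhere on }\{\delta=r\}.\tag{5}$$

### The limiting objects

For $p\in M$ put $\mathcal C_p=\{w\in T_p^\perp:D\Phi(p)w\in\mathcal C\}$, and let

$$E_r=\{(p,u)\in N_k:\ \delta(p,u)>r,\ \langle u,w\rangle<0\text{ for all }w\in\mathcal C_p\setminus\{0\}\},\qquad j_r=J_r\mathbb 1_{E_r}.$$

For $w\in\mathcal C_p$, the set $S$ contains a curve $p+tw+o(t)$. By (3), $\delta>0$ therefore forces $u$ into the polar cone of $\mathcal C_p$. The boundary of that convex cone meets the unit sphere in a null set, so $E_r=N_k\cap\{\delta>r\}$ up to a null set.

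For $(p,u)\in E_r$ and $s>0$, define

$$\Delta_r(u,s)=\{(v,w)\in T_p\times\mathcal C_p:\ \tfrac12\langle Q_rv,v\rangle-\langle u,w\rangle\le s\}.$$

Its volume is $|\Delta_r(u,s)|=\gamma_rs^\beta$, where

$$\gamma_r=\frac{(2\pi)^{k/2}}{\Gamma(\beta+1)}(\det Q_r)^{-1/2}\int_{\mathcal C_p}e^{\langle u,w\rangle}dw.$$

The limiting bias will be

$$m(r)=\Gamma(1+1/\beta)\int_{E_r}J_r\,(f(p)\gamma_r)^{-1/\beta}\,dp\,du.\tag{6}$$

For $k\ge1$, the limiting covariance will be

$$K(r,r')=\int_M\iint j_r(p,u)\,j_{r'}(p,u')\int_0^\infty\!\!\int_0^\infty\!\!\int_{T_p}\Big[e^{-f(p)|\Delta\cup(\Delta'+\zeta)|}-e^{-f(p)(|\Delta|+|\Delta'|)}\Big]d\zeta\,ds\,ds'\,du\,du'\,dp,\tag{7}$$

where $\Delta=\Delta_r(u,s)$ and $\Delta'=\Delta_{r'}(u',s')$.

For $k=0$, let $\eta_p$, $p\in M$, be independent Poisson processes on $\mathcal C_p$ with constant intensities $f(p)$. Put

$$\xi_p(u)=\min_{w\in\eta_p}\langle -u,w\rangle,\qquad Z(r)=r^{d-1}\int_{E_r}\xi_p(u)\,dp\,du.\tag{8}$$

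Our nondegeneracy condition is $m(b)>0$, that is, $E_b$ has positive measure.

## 3 Limit laws under the polynomial volume assumption

### 3.1 Some auxiliary results

In this subsection (1) and (A1)–(A3) are in force, and all radii lie in $[a,b]$. We write $\lambda_r(x)=nP(B(x,r))$. The first lemma is a variant of Kneser's monotonicity property; see Stachó (1976).

**Lemma 1.** *If $A_1\subset A_2$ are compact, then $r^{-d}\mu(B(A_2,r)\setminus B(A_1,r))$ is nonincreasing in $r$.*

*Proof.* Suppose first that $A_2=A_1\cup\{y\}$, and let $r<r'$. The homothety with centre $y$ and ratio $r/r'$ moves points of $B(y,r')$ by at most $r'-r$. It therefore maps $B(y,r')\setminus B(A_1,r')$ into $B(y,r)\setminus B(A_1,r)$. In general, add the points of a dense sequence of $A_2$ one at a time, and pass to the limit by Lemma 1 of CP. □

**Lemma 2.** *The following hold uniformly in $r$, in $y\in S$ and in $t>0$.*

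*(a) $P(B(x,r))\ge c(r-\rho(x))^\beta$ whenever $\rho(x)\le r$.*

*(b) $\mu\{x\in B(y,r):\rho(x)\ge r-t\}\le Ct^{1+k/2}$.*

*(c) For each fixed $\alpha>0$,*

$$\int_{\{\rho\le r\}}e^{-\alpha\lambda_r}dx\le C\varepsilon,\qquad \int_{B(y,r)}e^{-\alpha\lambda_r}dx\le C\varepsilon^{1+k/2}.$$

*If the second integral is restricted to $\{\rho<r-L\varepsilon\}$, its constant tends to $0$ as $L\to\infty$.*

*Proof.* Let $F$ be a subspace on which $\rho(y+v)\le A|v|^2$. Let $|x-y|\le2b$, and let $z$ be the projection of $x-y$ on $F$. For $0<h\le1$,

$$\rho(x)\le|x-y-hz|+Ah^2|z|^2\le|x-y|-\frac{h|z|^2}{4b}+Ah^2|z|^2.$$

Taking $h=\min\{1,1/(8Ab)\}$ gives

$$|z|^2\le C\,(|x-y|-\rho(x)).\tag{9}$$

(a) Put $t=r-\rho(x)$, and let $p$ be a nearest point of $S$ to $x$. If $t>a/2$, apply (A1) to $B(p,a/2)$.

Otherwise $\rho(x)\ge a/2$, and $x-p\perp F_p$ by (9). For $v\in F_p$ with $|v|\le c\sqrt t$ we have $|x-p-v|\le\rho(x)+t/4$, and some $y_v\in S$ lies within $t/4$ of $p+v$. Thus $B(y_v,t/2)\subset B(x,r)$. A maximal $2t$-separated family of such $v$ gives at least $ct^{-k/2}$ disjoint balls, each of mass at least $ct^d$.

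(b) We may assume that $t$ is small. By (9), the component of $x-y$ in $F_y$ has length at most $C\sqrt t$. The orthogonal component then has length in $[r-Ct,r]$.

(c) Split the integrals into the layers $i\varepsilon\le r-\rho<(i+1)\varepsilon$, on which $\lambda_r\ge ci^\beta$ by (a). Bound the volumes of the layers by (1) and by (b), respectively. □

**Lemma 3.** *Fix $r$, a pair $(p,u)\in N_k$, $z\in T_p$ and $s\in\mathbb R$. Put $x_n=p+\sqrt\varepsilon z+(r-\varepsilon s)u$, and use coordinates $(v,w)\in T_p\times T_p^\perp$ defined by*

$$y=p+\sqrt\varepsilon\,v+\varepsilon(w+\mathrm{II}_p(v)).$$

*In these coordinates the density of $nP$ converges boundedly, almost everywhere, to $f(p)\mathbb 1_{T_p\times\mathcal C_p}$. The indicator of $S\cap B(x_n,r)$ converges almost everywhere to that of*

$$D=\Big\{(v,w)\in T_p\times\mathcal C_p:\ \frac{|v-z|^2}{2r}+\frac12\langle Hv,v\rangle-\langle u,w\rangle\le s\Big\}.$$

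*Moreover:*

*(a) If $(p,u)\in E_r$, the rescaled sets $S\cap B(x_n,r)$ remain bounded. Hence $\lambda_r(x_n)\to f(p)|D|$.*

*(b) If $\delta(p,u)<r$, then $\lambda_r(x_n)\to\infty$.*

*(c) If $\delta(p,u)=r$ and $J_r=0$, then $|D|$ is $0$ or $\infty$.*

*Proof.* The change of variables has Jacobian $\varepsilon^\beta=1/n$. Let $y'\in M$ be the point near $p$ with the same $T_p$-component as $y$. Then $y-y'=\varepsilon w+o(\varepsilon)$, so $\Phi(y)=\varepsilon D\Phi(p)w+o(\varepsilon)$. If $w\notin\partial\mathcal C_p$, it follows that eventually $y\in S$ exactly when $w\in\mathcal C_p$. Also,

$$|x_n-y|^2=r^2+\varepsilon\big(|v-z|^2+r\langle Hv,v\rangle-2r\langle u,w\rangle-2rs\big)+O(\varepsilon^2).$$

This proves the two convergence statements.

(a) For $y\in S\cap B(x_n,r)$, expanding $|x_n-y|^2\le r^2$ gives

$$|y-p|^2\le2(r-\varepsilon s)\langle u,y-p\rangle+O(\sqrt\varepsilon\,|y-p|+\varepsilon).$$

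Combine this with (3) for some $t\in(r,\delta)$. We obtain $|y-p|=O(\sqrt\varepsilon)$, and then $\langle -u,y-p\rangle\le C\varepsilon$.

The normal component of $y'-p$ is $O(\varepsilon)$, so $\langle -u,y-y'\rangle\le C\varepsilon$ as well. Since $\Phi(y)\in\mathcal C$ and $\Phi(y')=0$, the vector $y-y'$ is within $o(|y-y'|)$ of $\mathcal C_p$. By the definition of $E_r$, $\langle -u,y-y'\rangle\ge c|y-y'|$. Thus $|y-y'|=O(\varepsilon)$.

(b) Here $\rho(p+ru)<r$, so $P(B(x_n,r))$ is eventually bounded below.

(c) Choose a unit vector $e\in\ker Q_r$ with $\langle z,e\rangle\ge0$. Then $D+te\subset D$ for all $t\ge0$. □

Taking $z=0$ and $s=1$, Lemmas 2(a) and 3(a) show that

$$f(p)\gamma_r\ge c\quad\text{on }E_r.\tag{10}$$

Now let $n^*$ be Poisson with mean $n$ and independent of the $X_i$. Then $\eta=\{X_1,\dots,X_{n^*}\}$ is a Poisson process with intensity $nP$. Put

$$W(r)=V(r)-\mu(B(\eta,r))=\int_{\{\rho\le r\}}\mathbb 1\{\eta\cap B(x,r)=\emptyset\}\,dx.$$

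**Lemma 4.** *(a) The function $m$ is finite and continuous. Moreover $\varepsilon^{-1}EW(r)\to m(r)$ and $\varepsilon^{-1}\int\lambda_re^{-\lambda_r}dx\to m(r)/\beta$.*

*(b) For $l\ge2$, the joint cumulant of $W(r_1),\dots,W(r_l)$ is $O(\varepsilon^{l+k(l-1)/2})$, uniformly in the radii.*

*(c) If $k\ge1$, then $\sigma_n^{-2}\operatorname{Cov}(W(r),W(r'))\to K(r,r')$.*

*(d) Uniformly in $r$, $E\mu(B(\eta,r)\triangle B(\mathcal X_n,r))\le C\varepsilon n^{-1/2}=o(\sigma_n)$.*

*Proof.* (a) We have $EW(r)=\int_{\{\rho\le r\}}e^{-\lambda_r}dx$. The region $\{\rho<a/2\}$ contributes $O(e^{-cn})$. On the rest, use (4) with $t=r-\varepsilon s$. After division by $\varepsilon$, the integrand is dominated by the integrable function

$$CJ_{a/2}\mathbb 1\{\delta>a/2\}e^{-cs^\beta}.$$

It remains to identify its pointwise limit on each $N_j$.

- If $j<k$, then by (9) the inequality $\delta>0$ forces $u\perp F_p$. This confines $u$ to a null subset of the unit sphere of $T_p^\perp$.
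- If $j>k$, the proof of Lemma 2(a), with $T_p$ in place of $F_p$, gives $\lambda_r\ge c(p)\,n(\varepsilon s)^{d-j/2}\to\infty$.
- If $j=k$, pairs with $\delta<r$ eventually leave the domain of integration. Pairs with $\delta=r$ contribute nothing, by (5). On $E_r$, Lemma 3 gives $\lambda_r\to f(p)\gamma_rs^\beta$.

Integration in $s$ gives (6). The second limit is obtained in the same way. Continuity of $m$ follows from (5), (10) and the same domination.

(b) Let $B_i=B(x_i,r_i)$. For nonempty $e\subset\{1,\dots,l\}$, put $B_e=\bigcap_{i\in e}B_i$ and $a_e=nP(B_e\setminus\bigcup_{i\notin e}B_i)$. By the moment–cumulant formula, the joint cumulant of the indicators $\mathbb 1\{\eta\cap B_i=\emptyset\}$ is

$$e^{-nP(\bigcup_iB_i)}\,\Psi\big((1-e^{-a_e})_e\big),$$

where the polynomial $\Psi$ depends only on $l$.

Whatever the values of the $a_e$, this cumulant vanishes if the family $\{e:a_e>0\}$ does not connect $\{1,\dots,l\}$, because the indicators then split into two independent groups. So the variables in each monomial of $\Psi$ form a connecting family.

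By discarding members and deleting elements, any connecting family can be reduced to sets $e_1,\dots,e_h$ that cover $\{1,\dots,l\}$ and have the following property: each $e_i$ has exactly one element, its root, in $\{1\}\cup e_1\cup\dots\cup e_{i-1}$. Since $1-e^{-a_e}\le\min\{1,nP(B_e)\}$, the absolute value of the cumulant is bounded by a constant times a finite sum of terms

$$\prod_{i=1}^le^{-nP(B_i)/l}\prod_{i=1}^hnP(B_{e_i}).$$

Integrate over the non-root variables of $e_h$, then over those of $e_{h-1}$, and so on. At each step, write $nP(B_e)$ as an integral over points $y$ of the root ball. By Lemma 2(c), the step contributes at most $nP(B_{\rm root})(C\varepsilon^{1+k/2})^{|e|-1}$. The powers of $nP(B_i)$ so produced are absorbed by half of the exponents. The last integration, over $x_1$, contributes $C\varepsilon$. The total is $C\varepsilon^{1+(l-1)(1+k/2)}$.

(c) With $B=B(x,r)$ and $B'=B(x',r')$, the covariance is $\iint c_n\,dx\,dx'$, where

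$$c_n=e^{-nP(B\cup B')}\big(1-e^{-nP(B\cap B')}\big).$$

Lemma 2(c) gives $\int c_n\,dx'\le C\varepsilon^{1+k/2}\lambda_r(x)e^{-\lambda_r(x)/2}$. The dominated convergence argument of (a) therefore applies to the integral in $x$. It suffices to find the limit of $\varepsilon^{-1-k/2}\int c_n\,dx'$ when $x=p+(r-\varepsilon s)u$, with $(p,u)\in E_r$ and $s>0$ fixed.

Write $x'=p+\sqrt\varepsilon z+(r'-\varepsilon s')u'$, with $z\in T_p$, $u'$ a unit vector in $T_p^\perp$, and $r'-\varepsilon s'>0$. Then

$$dx'=\varepsilon^{1+k/2}(r'-\varepsilon s')^{d-k-1}dz\,ds'\,du'.$$

By Lemma 2(c), the normalized contribution of $\{\rho(x')<r'-L\varepsilon\}$ tends to $0$ as $L\to\infty$, uniformly in $n$.

On the complementary region, $c_n\ne0$ forces $(z,s')$ to be bounded. Indeed, take $y\in S\cap B\cap B'$. By Lemma 3(a), $y-p=\sqrt\varepsilon v+O(\varepsilon)$ with $v\in T_p$ bounded. Hence $|x'-p|\le r'+C\varepsilon(1+|z|)$. Inequality (9), with $F=T_p$, gives $|z|^2\le C(L+1+|z|)$. So $z$ is bounded and $|x'-p|=r'+O(\varepsilon)$, which bounds $s'$.

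We may thus pass to the limit under the integral. Let $D'$ be the set of Lemma 3 associated with $x'$. By (5) and Fubini's theorem, for almost every $p$ and $u'$ one of the three cases of that lemma occurs.

In case (b), $c_n\to0$. The same holds in case (c): if $|D'|=\infty$, use Fatou's lemma, and if $|D'|=0$, then $nP(B\cap B')\to0$. In case (a),

$$c_n\to e^{-f(p)|\Delta\cup D'|}-e^{-f(p)(|\Delta|+|D'|)}.$$

Substitute $z=r'Q_{r'}\zeta$, with $Q_{r'}$ evaluated at $(p,u')$, and complete the square. After a translation in $s'$, we get $D'=\Delta'+\zeta$ and $r'^{\,d-k-1}dz=J_{r'}\,d\zeta$. This gives (7).

(d) With $h=P(B(x,r))$, the point $x$ lies in the symmetric difference with probability

$$E\big|(1-h)^{n^*}-(1-h)^n\big|\le\sqrt n\,he^{-nh/2}+e^{-cn}.$$

Integrate over $\{\rho\le r\}$ and use Lemma 2(c). Finally, $n^{-1/2}=\varepsilon^{d/2-k/4}=o(\varepsilon^{k/4})$ because $k<d$. □

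Extracting a coefficient involves weights of both signs. The next lemma shows that they cannot cancel the variance.

**Lemma 5.** *Let $k\ge1$ and $m(b)>0$. Let $\nu$ be a finite signed measure on $[a,b]$. Suppose that, for some $r_1<r_2$, $\nu$ is nonnegative on $[a,r_2)$ and $\nu([a,r_1])>0$. Then $\iint K\,d\nu\,d\nu>0$.*

*Proof.* The bracket in (7) equals

$$e^{-f(p)|\Delta|}e^{-f(p)|\Delta'|}\sum_{l\ge1}\frac{f(p)^l}{l!}|\Delta\cap(\Delta'+\zeta)|^l.$$

The integral $\int|\Delta\cap(\Delta'+\zeta)|^ld\zeta$ is the $L_2$ inner product of $\psi_\Delta$ and $\psi_{\Delta'}$, where

$$\psi_\Delta(v_2,\dots,v_l,w_1,\dots,w_l)=\int_{T_p}\prod_{i=1}^l\mathbb 1_\Delta(v+v_i,w_i)\,dv,\qquad v_1=0.$$

Each $l$ therefore contributes the integral of a square. Keeping only $l=1$,

$$\iint K\,d\nu\,d\nu\ge\int_Mf(p)\int_{\mathcal C_p}h_p(w)^2\,dw\,dp,\qquad h_p(w)=\iint g_r(u,w)\,du\,\nu(dr).$$

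Here, with $\omega_k$ the volume of the unit ball of $\mathbb R^k$,

$$g_r(u,w)=\omega_kr^{d-1}(\det Q_r)^{1/2}\mathbb 1_{E_r}\int_{\langle -u,w\rangle}^\infty(2s+2\langle u,w\rangle)^{k/2}e^{-f(p)\gamma_rs^\beta}ds.$$

Fix $p$ whose fibre in $E_b$ has positive measure. Such points form a set of positive measure. As $r$ increases, $E_r$ shrinks, $\det Q_r$ decreases and $\gamma_r$ increases. So $g_r\ge cg_b$, and $\bar g(w):=\inf_{r\le r_1}\int g_r\,du$ is positive.

Let $r\le r_1$ and $r'\ge r_2$. For fixed $p$ the operator $H$ is bounded, and $Q_r-Q_{r'}\ge cI$. Since $k\ge1$, (10) gives $\gamma_{r'}-\gamma_r\ge c(p)>0$ on $E_{r'}$.

If $\mathcal C_p$ contains the ball of $T_p^\perp$ with centre $w$ and radius $L$, then $\langle -u,w\rangle\ge L$ for all relevant $u$. Hence $g_{r'}\le Ce^{-c(p)L^\beta}g_r$, and

$$h_p(w)\ge\bar g(w)\Big(\nu([a,r_1])-Ce^{-c(p)L^\beta}|\nu|([a,b])\Big)>0$$

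for large $L$. By (10) the cone $\mathcal C_p$ has positive measure. Its boundary is null, so it has interior points, and such $w$ fill a set of positive measure. □

### 3.2 The minimum distance estimators: limit laws

**Theorem 1.** *Assume (1) and (A1)–(A3), and let $1<q\le\infty$.*

*(a) If $k\ge1$, then almost surely $n^{2/(2d-k)}(V-V_n)\to m$ uniformly on $[a,b]$, and*

$$n^{2/(2d-k)}(\hat\theta_n-\theta)\to-\Pi m.$$

*The limit is nonzero if $m(b)>0$.*

*(b) If $k\ge1$, then $\sigma_n^{-1}(V_n-EV_n)\Rightarrow G$ in $C[a,b]$, where $G$ is a centred Gaussian process with covariance $K$.*

*(c) Let $k\ge1$, and let $m^\circ$ be the error of the best polynomial approximation to $m$. Suppose that one of the following holds: $q=2$; or $2<q<\infty$ and $m^\circ\not\equiv0$; or $q=\infty$ and $|m^\circ|$ attains its maximum at exactly $d+2$ points. Then*

$$n^{(k+4)/(4d-2k)}\big(\hat\theta_n-\Pi(EV_n)\big)\Rightarrow\Lambda G,$$

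*where $\Lambda:C[a,b]\to\mathbb R^{d+1}$ is a bounded linear map, described in the proof. For $q=2$, $\Lambda=\Pi$ and $\Pi(EV_n)=E\hat\theta_n$. The normal vector $\Lambda G$ has a positive definite covariance matrix if $m(b)>0$.*

*(d) If $k=0$, then $n^{1/d}(V-V_n)\Rightarrow Z$ in $C[a,b]$, and*

$$n^{1/d}(\hat\theta_n-\theta)\Rightarrow-\Pi Z.$$

*The limit is almost surely nonzero if $m(b)>0$. If in addition $\operatorname{reach}(S)>b$, its only nonzero coordinate is the one for $\theta_{d-1}$, and this coordinate is neither constant nor normal.*

*Proof.* Put $Y(r)=W(r)/(\varepsilon r^d)$, which is nonincreasing by Lemma 1. One of $\eta$ and $\mathcal X_n$ contains the other, so Lemmas 1 and 4(d) give

$$E\sup_{[a,b]}|W-(V-V_n)|\le C\varepsilon n^{-1/2}=o(\sigma_n).\tag{11}$$

We shall use repeatedly that monotone functions converging pointwise to a continuous limit converge uniformly.

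(a) By Lemma 4(b), $\operatorname{Var}Y(r)\le C\varepsilon^{k/2}$. Together with Lemma 4(a), (11) and the Borel–Cantelli lemma, this gives $\varepsilon^{-1}(V-V_n)(r)\to m(r)$ almost surely along $n=i^\kappa$, for a large enough integer $\kappa$. Monotonicity in $n$ fills the gaps, and Lemma 1 gives uniformity in $r$.

Now apply (2). If $m(b)>0$, then $m$ is positive on $[a,b]$, and the best approximation to a positive continuous function is not zero.

(b) Put $N=\varepsilon^{-k/2}$ and $G_n=\sqrt N(Y-EY)$, so that $r^dG_n=\sigma_n^{-1}(W-EW)$. By Lemma 4(b), the cumulants of $G_n$ of order $l\ge3$ are $O(N^{1-l/2})$. Lemma 4(c) then gives the finite-dimensional limits. By (11), it remains to prove that $G_n$ is tight.

Adding a point $y$ to $\eta$ decreases $Y(r)$ by

$$D_y(r)=\varepsilon^{-1}r^{-d}\mu(B(y,r)\setminus B(\eta,r)),$$

which is nonincreasing in $r$ by Lemma 1. Let

$$U_n(r)=n\int ED_y(r)\,P(dy)=\varepsilon^{-1}r^{-d}\int\lambda_re^{-\lambda_r}dx,\qquad \phi_n(r)=r-EY(r)-U_n(r).$$

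The functions $\phi_n$ are continuous and strictly increasing. By Lemma 4(a) they converge uniformly, so they are equicontinuous.

Three balls are all missed by $\eta$ with probability at most the geometric mean of the three separate probabilities. Hence, by Lemma 2(c),

$$n\int ED_y(r)^3P(dy)\le C\varepsilon^{-3}\,n\int\Big(\int_{B(y,r)}e^{-\lambda_r/3}dx\Big)^3P(dy)\le CN^{-2}.$$

We use the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chapter 18): the variance of a bounded functional is at most the integral, against the intensity, of the expected squared change caused by adding one point. Let $r<r'$ and $h=\phi_n(r')-\phi_n(r)$. Since $0\le D_y(r)-D_y(r')\le D_y(r)$, the Cauchy–Schwarz inequality gives

$$\operatorname{Var}(G_n(r)-G_n(r'))\le N\,(U_n(r)-U_n(r'))^{1/2}(CN^{-2})^{1/2}\le Ch^{1/2}.$$

Note that $h$ is bounded. If $h\ge c/N$, every cumulant of order $l\in\{2,\dots,8\}$ of this increment is therefore $O(h^{l/6})$. Thus

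$$E|G_n(r)-G_n(r')|^8\le Ch^{4/3}.$$

Choose a grid $(r_i)$ that divides the range of $\phi_n$ into $\lceil N\rceil$ equal parts, and interpolate $G_n$ linearly on the scale $\phi_n$. Kolmogorov's criterion and the equicontinuity of $\phi_n$ show that the interpolants are tight. For $r\in[r_i,r_{i+1}]$, monotonicity of $Y$ gives

$$|G_n(r)-G_n(r_i)|\le|G_n(r_{i+1})-G_n(r_i)|+CN^{-1/2}.$$

The maximum over $i$ of the right side tends to $0$ in probability, since the eighth moments of the grid increments sum to $O(N^{-1/3})$. Hence $G_n$ is tight.

(c) By (11) and Lemma 4(a), $\varepsilon^{-1}(V-EV_n)\to m$ uniformly. In view of (2), (b) and the extended continuous mapping theorem, it suffices to prove that

$$\tau_n:=\frac{\Pi(g_n+t_nh_n)-\Pi g_n}{t_n}\to\Lambda h\tag{12}$$

whenever $g_n\to m$ and $h_n\to h$ uniformly and $t_n\downarrow0$. This is immediate for $q=2$. For the other cases, identify coefficient vectors with polynomials.

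For $2<q<\infty$, the polynomial $\tau=\Pi g$ is characterized by

$$\int_a^b|g-\tau|^{q-2}(g-\tau)r^i\,dr=0,\qquad 0\le i\le d.$$

These equations are $C^1$ in $(g,\tau)$. At $g=m$ their derivative in $\tau$ is a nonzero multiple of the Gram matrix for the weight $|m^\circ|^{q-2}$, which is invertible. The implicit function theorem gives (12), where $\Lambda$ is the least squares fit with this weight.

For $q=\infty$, let $s_0<\dots<s_{d+1}$ be the extremal points of $m^\circ$, and let $\iota_i$ be the alternating signs there. By Chebyshev's alternation theorem, the errors for $g_n$ and for $g_n+t_nh_n$ have alternation points $s_{i,n}$ and $s'_{i,n}$. Both sequences converge to $s_i$ and eventually carry the sign $\iota_i$.

Let $t_ne_n$ be the minimal error for $g_n+t_nh_n$ minus that for $g_n$. Then $|e_n|\le\|h_n\|_\infty$, and

$$\iota_i(h_n-\tau_n)(s_{i,n})\le e_n\le\iota_i(h_n-\tau_n)(s'_{i,n}).$$

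If $\tau_n$ were unbounded, normalization would produce a nonzero polynomial of degree at most $d$ vanishing at $d+2$ points. So $\tau_n$ is bounded. Every limit point of $(\tau_n,e_n)$ solves the nonsingular linear system $\tau(s_i)+\iota_ie=h(s_i)$, $0\le i\le d+1$. Its solution $\tau$ defines $\Lambda h$ and proves (12).

In all three cases $\Lambda$ is the identity on polynomials of degree at most $d$. A nontrivial linear combination of its coordinates is therefore integration against a nonzero signed measure $\nu$. Either $\nu$ has finite support, or its density is a polynomial times a nonnegative function. Lemma 5 applies to $\nu$ or to $-\nu$, and gives positive definiteness.

(d) Apply (4) to $W(r)$. By the proof of Lemma 4(a), everything except $E_r$ contributes $o(\varepsilon)$ in expectation.

By Lemma 3, for any finite set of points $p\in M$, the processes $\varepsilon^{-1}(\eta-p)$ converge jointly to the $\eta_p$, in total variation on bounded sets. Since $M$ is countable, a diagonal argument gives couplings under which they agree with probability tending to one, for every such finite set and every bounded region.

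By Lemma 3(a), for $(p,u)\in E_r$ and $s>0$,

$$\mathbb 1\{\eta\cap B(p+(r-\varepsilon s)u,r)=\emptyset\}\to\mathbb 1\{\xi_p(u)>s\}$$

in probability. The expectations are bounded by $e^{-cs^d}$. Dominated convergence gives $\varepsilon^{-1}W(r)\to Z(r)$ in $L_1$.

The paths of $Z$ are continuous, since $\int_{E_a}\xi_p(u)\,dp\,du<\infty$ almost surely and each set $\{\delta=r\}$ is null by (5). Monotonicity of $Y$ gives uniform convergence in probability. Now use (11) and (2).

If $m(b)>0$, then $Z$ is positive, so $\Pi Z\ne0$. If also $\operatorname{reach}(S)>b$, then $\delta>0$ implies $\delta>b$ (Federer, 1959, Theorem 4.8). Hence $Z(r)=Z_0r^{d-1}$, with $Z_0>0$. The variable $Z_0$ is unbounded, because $\eta_p$ misses any given ball with positive probability. So it is neither constant nor normal. □

### 3.3 Convex polytopes: the remaining coefficients

For a convex polytope, Theorem 1(d) gives a nondegenerate limit only for $\theta_{d-1}$. The other coefficients are governed by the edges.

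**Theorem 2.** *Let $S$ be a convex polytope with nonempty interior, let (A1) hold, and let $q=2$. Define $m$ and $K$ by (6) and (7), with $k=1$ and $M$ the union of the open edges. Let $G$ be centred Gaussian with covariance $K$. Then, jointly for all $j\ne d-1$,*

$$n^{2/(2d-1)}(\hat\theta_{n,j}-\theta_j)\to-(\Pi m)_j\ \text{ in probability},\qquad n^{5/(4d-2)}(\hat\theta_{n,j}-E\hat\theta_{n,j})\Rightarrow(\Pi G)_j.$$

*The limiting covariance matrix is positive definite.*

*Proof.* Take $k=1$, so that $\varepsilon=n^{-2/(2d-1)}$ and $\sigma_n=\varepsilon^{5/4}$. Let $\Omega$ be the set of points whose nearest point in $S$ is not a vertex. Split the uncovered volume $V-V_n$ into its parts in $\Omega$ and in $\Omega^c$.

*The part in $\Omega$.* Lemma 2 holds with $x$ restricted to $\Omega$. Indeed, for $x\in\Omega\setminus S$, the nearest point $p$ lies in a face of positive dimension orthogonal to $x-p$. That face contains a segment of length $c$ starting at $p$, which suffices for Lemma 2(a).

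If also $x\in B(y,r)$ with $y\in S$ and $\rho(x)\ge r-t$, convexity gives

$$|y-p|^2\le|x-y|^2-\rho(x)^2\le2bt.$$

So $|\langle x-y,e\rangle|\le\sqrt{2bt}$ for one of the finitely many edge directions $e$. This gives Lemma 2(b), and (c) follows.

In Lemmas 3–5, (A2) was used only through Lemma 2 and to discard $N_j$ for $j<k$. Here $N_0$ is excluded by the definition of $\Omega$. In the proof of Lemma 4(c), $x'$ eventually lies in $\Omega$ whenever $(p,u')\in E_{r'}$. These lemmas therefore hold for the part in $\Omega$, with $m(b)>0$.

Since $\Pi$ is integration against polynomials on $[a,b]$, Lemma 4 and the method of cumulants give the stated limits for this part. Lemma 5 gives positive definiteness.

*The part in $\Omega^c$.* Fix a vertex $p$ and a unit vector $u$ in its normal cone. Put

$$h=\min_i\langle u,p-X_i\rangle,\qquad \vartheta=\min_e\langle -u,e\rangle,$$

where $e$ ranges over the unit directions of the edges leaving $p$. Then $\langle u,p-y\rangle\ge\vartheta|p-y|$ for $y\in S$, and $\{u:\vartheta\le s\}$ has measure at most $Cs$.

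For $y\in S$, the distance $|p+tu-y|$ increases with $t\ge0$, and

$$0\le|p+tu-y|-t-\langle u,p-y\rangle\le|p-y|^2/(2t).\tag{13}$$

The $t\in[0,r]$ for which $p+tu$ is uncovered thus form an interval ending at $r$. Let $\tau$ be its length. If $\tau\le a/2$, then (13) at $t=r-\tau$ gives $h\le\tau\le h+h^2/(a\vartheta^2)$. Consequently

$$\Big|\int_{r-\tau}^rt^{d-1}dt-r^{d-1}h\Big|\le C\min\{\tau,\tau^2/\vartheta^2\}.\tag{14}$$

This also holds when $\tau>a/2$, as the left side is bounded.

Let $t\le a/2$. By (13), the ball $B(p+(r-t)u,r-t/2)$ contains a segment of length $c\min\{t/\vartheta,\sqrt t\}$ of the edge that attains $\vartheta$. By (A1),

$$\Pr(\tau>t)\le\exp\big(-cn\min\{t^d/\vartheta,\ t^{d-1/2}\}\big).$$

After changing $c$, this holds for all $t\le r$. Therefore $E\tau^2\le C\max\{(\vartheta/n)^{2/d},\varepsilon^2\}$.

The expectation of (14) is thus at most $C\varepsilon$ when $\vartheta\le\sqrt\varepsilon$, and at most $C\varepsilon^{3/2}/\vartheta$ otherwise. Integrate in $u$ and sum over the vertices. The part in $\Omega^c$ equals $r^{d-1}Z_n$, with $Z_n$ not depending on $r$, plus a remainder whose expected absolute value is $O(\varepsilon^{3/2}\log n)=o(\sigma_n)$, uniformly in $r$. The term $r^{d-1}Z_n$ affects only the coefficient $j=d-1$. □

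### 3.4 Bias correction and confidence intervals

For $k\ge1$ the bias dominates the fluctuations. For smooth sets it can be removed by extrapolation in the sample size, as in the generalized jackknife of Schucany, Gray and Owen (1971).

Let $\ell=\lfloor(d+3)/4\rfloor+1$, and solve the Vandermonde system

$$\sum_{i=1}^\ell c_i=1,\qquad\sum_{i=1}^\ell c_i\,i^{-2j/(d+1)}=0,\quad 1\le j<\ell.$$

Put $n'=\lfloor2n/(\ell(\ell+1))\rfloor$. Take disjoint subsamples of sizes $n',2n',\dots,\ell n'$, with volume functions $V^{(1)},\dots,V^{(\ell)}$, and define

$$\theta_n^*=\Pi\Big(\sum_ic_iV^{(i)}\Big).$$

For $d\le4$, two subsamples suffice.

**Theorem 3.** *Let $S$ be a compact domain with $C^\infty$ boundary and $\operatorname{reach}(S)>b$. On $S$, let $f$ be the restriction of a positive $C^\infty$ function. Let $G$ be the process of Theorem 1 for $k=d-1$.*

*(a) For $1<q\le\infty$,*

$$(n')^{(d+3)/(2d+2)}(\theta_n^*-\theta)\Rightarrow\kappa\,\Pi G,\qquad\kappa^2=\sum_ic_i^2\,i^{-(d+3)/(d+1)}.$$

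*For $q=2$ the limit is centred normal, with a positive definite covariance matrix.*

*(b) Let $q=2$, and fix an integer $D\ge2$. Compute $\theta^*$ on $D$ disjoint groups of $\lfloor n/D\rfloor$ observations. Let $\bar\theta_j$ and $s_j$ be the sample mean and standard deviation of the $D$ estimates of $\theta_j$. Then the Student interval*

$$\bar\theta_j\pm t_{D-1,1-\alpha/2}\,s_j/\sqrt D$$

*covers $\theta_j$ with probability tending to $1-\alpha$. Its length is $O_P(n^{-(d+3)/(2d+2)})$.*

*Proof.* Conditions (1) and (A1)–(A3) hold with $k=d-1$, so $\beta=(d+1)/2$. Also $m(b)>0$, since every outer normal belongs to $E_b$.

Let $u(p)$ be the outer normal at $p\in\partial S$, and let $x=p+(r-t)u(p)$ with $t\ge0$ small. By (3), $S\cap B(x,r)\subset B(p,C\sqrt t)$, uniformly in $p$ and $r$.

The function $\varphi(y)=|x-y|-|x-p|$, restricted to $\partial S$, has a nondegenerate minimum $0$ at $p$. Its derivative along the inner normal is positive. The Morse lemma with parameters provides coordinates $(v,w)\in\mathbb R^{d-1}\times\mathbb R$, locally smooth in $(p,r,t)$, in which $S=\{w\ge0\}$ and $\varphi=|v|^2+w$. Hence

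$$P(B(x,r))=t^\beta\int_{\{w\ge0,\ |v|^2+w\le1\}}g(\sqrt t\,v,tw;p,r,t)\,dv\,dw,$$

with $g$ smooth and positive. The integral is a smooth even function of $\sqrt t$, and so a smooth function of $t\ge0$ (Whitney, 1943).

Thus $\tau=P(B(x,r))^{1/\beta}$ is a smooth change of variable near $t=0$. By (4) and Lemma 2(a), for some small $\tau_0>0$,

$$V(r)-EV_n(r)=\int_{\partial S}\int_0^{\tau_0}(1-\tau^\beta)^n\psi(p,r,\tau)\,d\tau\,dp+O(e^{-cn}),$$

with $\psi$ smooth. Expand $\psi$ in powers of $\tau$, and use

$$\int_0^1\tau^{j-1}(1-\tau^\beta)^nd\tau=\beta^{-1}\Gamma(j/\beta)\,n^{-j/\beta}\big(1+O(1/n)\big).$$

Uniformly in $r$, for suitable functions $m_j$,

$$V(r)-EV_n(r)=\sum_{j=1}^{\ell-1}m_j(r)\,n^{-2j/(d+1)}+O\big(n^{-2\ell/(d+1)}+n^{-1}\big).$$

The remainder is $o(\sigma_n)$, because $\ell>(d+3)/4$ and $d\ge2$. The weights $c_i$ cancel the sum. Theorem 1(b) and the independence of the subsamples now give

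$$\sigma_{n'}^{-1}\Big(\sum_ic_iV^{(i)}-V\Big)\Rightarrow\kappa G.$$

Applying $\Pi$ proves (a); positive definiteness follows from Theorem 1(c).

In (b), the $D$ normalized errors converge to iid centred normal variables with positive variance. Their Student statistic therefore converges to $t_{D-1}$. This use of a fixed number of groups follows Ibragimov and Müller (2010). □

## 4 Some examples

In all the examples, $f$ is continuous and positive on $S$.

### Sets covered by Theorem 1

Suppose that near each boundary point $S=\{g_1\le0,\dots,g_l\le0\}$, where $l\le d-k$ and the $g_i$ are $C^{1,1}$ functions with linearly independent gradients. Let $M_j$ consist of the points with exactly $d-j$ active constraints. Then (A1) and (A3) hold, and the common level sets of the $g_i$ give (A2). If $M_k\ne\emptyset$ and $\operatorname{reach}(S)>b$, then $m(b)>0$.

Sets of zero reach are also covered. Two tangent balls in $\mathbb R^3$ satisfy the assumptions with $k=2$, with $M_0$ the contact point. The "pac-man" of CP and the L-shaped polygon of Cholaquidis (2026) satisfy them with $k=0$.

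For the least squares estimator, with $b$ below the reach, Theorems 1 and 2 give the following scales.

| Set and coefficients | Error | Fluctuation | Limit law of the fluctuation |
|---|---|---|---|
| Disk or annulus, all | $n^{-2/3}$ | $n^{-5/6}$ | normal |
| Ball or solid torus in $\mathbb R^3$, all | $n^{-1/2}$ | $n^{-3/4}$ | normal |
| Solid cylinder in $\mathbb R^3$, all | $n^{-2/5}$ | $n^{-1/2}$ | normal |
| Square, perimeter | $n^{-1/2}$ | $n^{-1/2}$ | not normal |
| Square, area | $n^{-2/3}$ | $n^{-5/6}$ | normal |
| Cube, volume and surface area | $n^{-2/5}$ | $n^{-1/2}$ | normal |

### The disk

For uniform data on the unit disk, (6) becomes

$$m(r)=2\pi\,\Gamma(5/3)\Big(\frac{3\pi}{4\sqrt2}\Big)^{2/3}(1+r)^{4/3}r^{-1/3}.$$

Here $m''$ is a positive multiple of $(1+r)^{-2/3}r^{-7/3}$, so $m'''<0$. By Rolle's theorem, $m^\circ$ has at most two interior critical points. Theorem 1(c) therefore applies for every $q\in[2,\infty]$.

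With $q=2$, $[a,b]=[1,2]$ and $n=5000$, the leading term in Theorem 1(a) gives relative errors of about $0.0147$, $0.0033$ and $0.0004$ for $\theta_0,\theta_1,\theta_2$. The simulated means in Table 1 of CP are $0.01466$, $0.00331$ and $0.00044$.

## 5 Discussion

The consistency theorem of CP needs only (1). The limit laws proved here also need (A1)–(A3), and we make no claim for arbitrary sets with polynomial volume. Within this class, the dimension $k$ determines the rate and the type of limit. Condition (1) plays a second role through (5): it rules out a jump of $V'$, which is what makes the limiting bias continuous in $r$.

The statements for $q=2$ also hold for the interpolation estimator of CP with fixed distinct radii in $[a,b]$. That estimator is linear, reproduces polynomials, and corresponds to finitely supported measures in Lemma 5.

Several questions remain. We have not treated the fluctuations of the uncorrected estimator for $1<q<2$. The intervals of Theorem 3 require smoothness, and their coverage is proved for each fixed $S$ and $f$. No minimax optimality is claimed. Confidence intervals for sets with edges would require a finer expansion of the bias.
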